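# Evolution Strategies with Additive Noise: Exact Convergence Rates for Growing Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

Under additive noise, an Evolution Strategy whose mutations scale as its distance to the optimum cannot have a Simple Regret with log-log slope below $-1/2$. We prove that two textbook algorithms, the pure rank-$\mu$ CMA-ES and the Gaussian Cross-Entropy method, pass this limit when their population grows at a suitable speed. They need no resampling, surrogate model, rescaled mutations or averaging of iterates.

On every strongly convex function with Lipschitz gradient and Hessian, and from every initial state, they converge almost surely. Their covariance matrix at generation $t$ is asymptotically a multiple of the inverse Hessian divided by $t$. A population of order $t^2$ gives a slope of at most $-2/3$, the minimax exponent for these functions. We also prove matching lower bounds. Among population sizes with summable inverses, the best slope is $-2/3$ for a generic third derivative, and $-2/(2+\eta)$ on symmetric functions such as the sphere, where $\eta$ is the covariance learning rate. The noise law is unknown and need not have moments.

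## 1 Introduction

Evolution Strategies (ESs) are often chosen for noisy problems because they only use ranks. Their proven convergence rates, however, are much worse than those of finite-difference methods. We show that recombination in a growing population closes this gap in the exponent.

**Black-Box Noisy Optimization.** An algorithm queries points $x\in\mathbb R^d$ and receives $f(x)+N$, with fresh noise $N$ at each query. After $n$ queries it recommends a point, whose excess value is the *Simple Regret*. We say that the slope is $-\alpha$ when this regret behaves as $n^{-\alpha}$.

**The question.** Astete-Morales, Cauwet and Teytaud [2] proved that the slope is at best $-1/2$ when the mean squared step-size is at most proportional to the mean squared distance to the optimum. They argued that most ESs, including those with covariance adaptation, have this property. They asked whether an evolutionary mechanism can do better without importing a gradient or surrogate method.

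### 1.1 Evolution Strategies with growing populations

At generation $t$, our algorithms draw $\lambda_t$ Gaussian points and evaluate each of them once. The new mean is the average of the best fraction. The covariance moves towards that of the selected points with a constant learning rate $\eta\in(0,1]$. The recommendation is the current mean.

For $\lambda_t$ of order $t^a$ with $a>1$, we obtain the following almost sure slopes. The function classes are defined in Section 2.

| Function | Exact slope | Best $a$ | Best slope |
|---|---|---|---|
| symmetric (e.g. quadratic) | $-\min(a,2/\eta)/(a+1)$ | $2/\eta$ | $-2/(2+\eta)$ |
| skewed (generic third derivative) | $-\min(a,2)/(a+1)$ | $2$ | $-2/3$ |

The informal reason is as follows. When noise dominates fitness differences, selection multiplies the sampling density by roughly $e^{-\beta f}$ for a constant $\beta$. Each generation then adds about $\eta\beta H$ to the inverse covariance, where $H$ is the Hessian at the optimum. Mutations therefore shrink as $t^{-1/2}$, however close the mean is to the optimum.

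Meanwhile the mean performs a stochastic Newton iteration with gain $1/(\eta t)$. Its error has three parts: a memory of early generations of order $t^{-1/\eta}$, a sampling error of order $t^{-a/2}$, and, on skewed functions, a bias of order $t^{-1}$.

### 1.2 Known convergence behaviour

**ESs in the noise-free case.** Linear convergence is proved for several ESs; see [12] and its references. For the updates studied here, Akimoto and Ollivier [1] showed that an infinite population improves a quantile of the fitness at each step. Our Lemma 3 is a quantitative form of their argument. Beyer [4] solved the natural gradient flow of the expected fitness on quadratics, which has the same $1/t$ behaviour as our noisy limit. Hu, Hu and Chang [17] analysed a modified Cross-Entropy method with decreasing gains by stochastic approximation.

**ESs in the noisy case.** Resampling with races approaches the slope $-1/2$ [9]. Hellwig and Beyer [16] observed slopes near $-1$ for a self-adaptive ES with population control. They explained this by an approximate analysis on the ellipsoid, in which the mutation strength stays large [5]. The idea that populations can escape the bound of [2] is thus theirs. We know of no earlier proof for such an algorithm.

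**Algorithms designed to sample far from the optimum.** Gradient estimates give the slope $-1$ on quadratics [21] and $-2/3$ with three bounded derivatives [11]. The latter cannot be improved in the worst case [8, 20]. Cauwet and Teytaud [7] reached $-1$ using comparisons, by inverting the Gaussian distribution function and fitting a quadratic model. They left open both non-Gaussian noise and the slope $-2/3$ on non-quadratic functions. Theorem 2 obtains both, in the almost sure sense, with a standard ES.

### 1.3 Outline of this paper

Section 2 gives notation and assumptions. Section 3 defines the algorithm, proves its convergence (Theorem 1) and determines its slopes (Theorem 2). Section 4 shows that the limit $-1/2$ for local sampling also holds almost surely, and that sublinear populations can fail to converge to the optimum. Section 5 concludes.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean and Frobenius norms, $\gamma$ for the standard Gaussian density on $\mathbb R^d$, and $Z$ for a vector with this density. We assume throughout:

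- **(A1)** $f$ is $C^2$, $\ell I\preceq\nabla^2f\preceq LI$ for some $\ell>0$, and $\nabla^2 f$ is Lipschitz.
- **(A2)** The noise variables are i.i.d., with distribution function $F$ and a positive $C^1$ density $p$. Both $p$ and $p'$ are bounded.

Gaussian, Gumbel and Cauchy noises all satisfy (A2).

Let $x^*$ be the minimizer and $H=\nabla^2f(x^*)$. We call $f$ *symmetric* if $f(x^*+x)=f(x^*-x)$ for all $x$. We call it *skewed* if $\nabla^2 f$ is differentiable at $x^*$ and
$$\tau:=\sum_{i,j}(H^{-1})_{ij}\,\partial_i\partial_j\nabla f(x^*)\neq0 .$$
For example, $|x|^2+x_1-\sin x_1$ is skewed.

Let $x_n$ be the $n$-th search point and $\tilde x_n$ the recommendation after $n$ evaluations. As in [3], regrets are random variables:
$$SR_n=f(\tilde x_n)-f(x^*),\qquad CR_n=\sum_{i\le n}\big(f(x_i)-f(x^*)\big).$$
We set
$$\operatorname{slope}(SR)=\limsup_{n}\frac{\log SR_n}{\log n},$$
and define $\operatorname{slope}(CR)$ in the same way.

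The letters $c,K$ denote positive deterministic constants that may change from line to line. They do not depend on the generation or on the state of the algorithm. In pathwise estimates, $O(\cdot)$ and $o(\cdot)$ may depend on the run.

We use two standard facts about a filtration $(\mathcal F_t)$, with $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$; see [14] for martingale background.

- **(M)** If $X_t$ is $\mathcal F_{t+1}$-measurable and $\sum_t(|\mathbb E_tX_t|+\mathbb E_t|X_t|^2)<\infty$ a.s., then $\sum X_t$ and $\sum|X_t|^2$ converge a.s.
- **(L)** If events $\mathcal E_i\in\mathcal F_\infty$ satisfy $\mathbb P(\mathcal E_i\mid\mathcal F_{T_i})\ge c$ for deterministic $T_i\to\infty$, then a.s. infinitely many of them occur. This follows from Lévy's zero-one law applied to each $\bigcup_{i\ge j}\mathcal E_i$.

## 3 Theoretical analysis

### 3.1 Formalization of the algorithm

> **Algorithm 1. ES with growing population.**
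>
> **Input:** $m_1\in\mathbb R^d$, $C_1\succ0$, $\eta\in(0,1]$, $\vartheta\in\{0,1\}$, deterministic integers $d<\mu_t<\lambda_t$.
>
> For $t=1,2,\dots$:
>
> 1. Set $A_t=C_t^{1/2}$. Draw $x_{t,i}=m_t+A_tz_i$ for $i\le\lambda_t$, with independent standard Gaussian $z_i$.
> 2. Evaluate each point once. Let $\mathcal I$ index the $\mu_t$ smallest noisy values.
> 3. Set $m_{t+1}=\frac1{\mu_t}\sum_{i\in\mathcal I}x_{t,i}$ and $\bar x=(1-\vartheta)m_t+\vartheta m_{t+1}$.
> 4. Set $C_{t+1}=(1-\eta)C_t+\frac{\eta}{\mu_t}\sum_{i\in\mathcal I}(x_{t,i}-\bar x)(x_{t,i}-\bar x)^\top$.

With $n_t=\sum_{j<t}\lambda_j$, the recommendation is $\tilde x_n=m_t$ for $n_t\le n<n_{t+1}$. Almost surely there are no ties and all $C_t$ are positive definite. We let $\mathcal F_t$ be the history before generation $t$. In Section 3 we assume:

- **(A3)** $\mu_t=\rho\lambda_t+O(1)$ for some $\rho\in(0,1)$, and $\sum_t1/\lambda_t<\infty$.

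**Perimeter covered by the definition.** The case $\vartheta=0$ is the pure rank-$\mu$ CMA-ES with equal weights [15, 1]. The case $\vartheta=1$ is the Gaussian Cross-Entropy method [10] with smoothed covariance. For $\vartheta=\eta=1$ the algorithm simply refits a Gaussian to the selected points. There is no smallness condition on $\eta$, no projection and no safeguard on the eigenvalues of $C_t$. Evolution paths and separate step-size rules are not covered.

### 3.2 Analysis of one generation

Fix a state $(m,C)$ and drop the index $t$. Define
$$\varphi(z)=f(m+Az)-f(m),\qquad s=|A\nabla f(m)|+|C| .$$
The number $s$ measures the spread of the true fitness in the population. In particular,
$$|\varphi(z)|\le s\,(|z|+L|z|^2/2).\tag{1}$$
Let $G(y)=\mathbb EF(y-\varphi(Z))$ be the distribution function of $\varphi(Z)+N$, and put $\Phi(z)=(z,\,zz^\top-I)$. For $r\in(0,1)$ let
$$y_r=G^{-1}(r),\qquad \nu_r(dz)=\tfrac1rF(y_r-\varphi(z))\gamma(z)\,dz,\qquad J(r)=\int\Phi\,d\nu_r .$$

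Let $R$ be the image under $G$ of the $(\mu+1)$-th smallest of the values $\varphi(z_i)+N_i$. By the usual property of order statistics, *$R$ has law $\mathrm{Beta}(\mu+1,\lambda-\mu)$ and, given $R$, the selected $z_i$, taken in random order, are i.i.d. with law $\nu_R$.*

Set
$$(u,V)=J(\rho),\qquad(\hat u,\hat V)=\frac1\mu\sum_{i\in\mathcal I}\Phi(z_i),\qquad\xi=(\hat u,\hat V)-(u,V).$$
With $M(u,V)=I+\eta(V-\vartheta uu^\top)$, the next state is
$$m'=m+A\hat u,\qquad C'=A\,M(\hat u,\hat V)\,A.\tag{2}$$

**Lemma 1 (Sampling error).** *Uniformly over all states:*

1. $|(u,V)|\le K$ *and* $cI\preceq M(u,V)\preceq KI$;
2. $\operatorname{Cov}(\hat u)\succeq cI/\lambda$;
3. $\mathbb P(|\xi|>\varepsilon)\le K_\varepsilon/\lambda$ *for each* $\varepsilon>0$;
4. *if* $s\le1$, *then* $|\mathbb E\xi|\le K/\lambda$ *and* $\mathbb E|\xi|^4\le K/\lambda^2$.

**Proof:** The Beta law satisfies $\mathbb ER=\rho+O(1/\lambda)$, $\mathbb E(R-\rho)^{2j}\le K_j\lambda^{-j}$ and $\mathbb E[1/R]=\lambda/\mu\le K$.

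The density of $\nu_r$ is at most $\gamma/r$, so $\int|\Phi|^jd\nu_r\le K_j/r$. Its one-dimensional marginals have density at most $1/r$, hence variance at least $r^2/12$. Since $\operatorname{Cov}(\nu_\rho)=I+V-uu^\top$, item 1 follows. Item 2 follows from $\operatorname{Cov}(\hat u)\succeq\mathbb E\operatorname{Cov}(\nu_R)/\mu$.

Given $R$, the variable $(\hat u,\hat V)-J(R)$ is an average of $\mu$ centred i.i.d. terms. It therefore has mean zero and fourth moment at most $K\mathbb E[1/R]/\mu^2\le K/\lambda^2$. It remains to treat $J(R)-J(\rho)$.

We have $rJ(r)=\mathbb E[\Phi(Z)\mathbf 1\{G(\varphi(Z)+N)\le r\}]$. Cauchy–Schwarz gives $|rJ(r)-\rho J(\rho)|\le K|r-\rho|^{1/2}$. Thus $J$ is continuous at $\rho$ uniformly in the state, and item 3 follows from Chebyshev's inequality.

Now let $s\le1$ and $\mathcal R=[\rho/2,(1+\rho)/2]$. By Eq. 1, $y_r$ is bounded for $r\in\mathcal R$. By Eq. 1 and (A2), $G'\ge c$ on any fixed bounded interval, and $G',G''$ are bounded. Hence $y_r$ has two bounded derivatives on $\mathcal R$, and so does
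$$J(r)=r^{-1}\mathbb E[\Phi(Z)F(y_r-\varphi(Z))].$$
Moreover $\mathbb E|J(R)|^8\le K$ and $\mathbb P(R\notin\mathcal R)\le K\lambda^{-4}$. Taylor's formula on $\{R\in\mathcal R\}$ and Cauchy–Schwarz on its complement give item 4. □

**Lemma 2 (Selection moves a spread-out population).** *For each $\varepsilon>0$ there is $c_\varepsilon>0$ such that $s\ge\varepsilon$ implies $|(u,V)|\ge c_\varepsilon$.*

**Proof:** Otherwise there are states with $s_j\to s_\infty\in[\varepsilon,\infty]$ and $(u_j,V_j)\to0$. Put $\psi_j=\varphi_j/s_j$, $b_j=\nabla\psi_j(0)$ and $Q_j=C_j/s_j$. Then
$$\psi_j(0)=0,\qquad|b_j|+|Q_j|=1,\qquad \ell Q_j\preceq\nabla^2\psi_j\preceq LQ_j .$$
Along a subsequence, $b_j\to b$, $Q_j\to Q$, and $\psi_j\to\psi$ locally uniformly. The convex function $\psi$ is affine with slope $b\cdot v$ along each direction $v\in\ker Q$, and strongly convex along every other direction. Since $(b,Q)\ne0$, its level sets are Lebesgue-null.

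The variables $\psi_j(Z)+N/s_j$ are tight, so we may assume that their $\rho$-quantiles $y_j$ converge to a finite $y$. The functions $F(s_j(y_j-\psi_j))$ then converge almost everywhere to
$$W=F(s_\infty(y-\psi))\ \text{ if }s_\infty<\infty,\qquad W=\mathbf 1\{\psi<y\}\ \text{ otherwise.}$$
By dominated convergence, $\mathbb EW(Z)=\rho$ and $\mathbb E[W(Z)\Phi(Z)]=0$.

Suppose that $b\cdot v>0$ for some $v\in\ker Q$. Then $W$ decreases from $1$ to $0$ on every line with direction $v$. Hence $\mathbb E[W(Z)\,v\cdot Z]<0$, a contradiction.

So $b\perp\ker Q$. Then $Q\neq0$ and $\psi$ has a minimizer $z_0$. Along almost every ray $z_0+rv$ with $|v|=1$, the function $W$ is nonincreasing and tends to $0$. The polynomial $\pi(z)=d-z\cdot(z-z_0)$ is a linear combination of the entries of $\Phi$, and
$$r^{d-1}(\pi\gamma)(z_0+rv)=\partial_r\big(r^d\gamma(z_0+rv)\big).$$
Polar coordinates and integration by parts give
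$$0=\mathbb E[W(Z)\pi(Z)]=\int_{|v|=1}\int_0^\infty r^d\gamma(z_0+rv)\,\big(-d_rW(z_0+rv)\big)\,dv .$$
Thus $W$ is constant, hence zero, on almost every open ray. This contradicts $\mathbb EW(Z)=\rho$. □

Let $q=f(m)+y_\rho$ be the $\rho$-quantile of the noisy fitness of an offspring, and let $q'$ be the same quantity for the next state.

**Lemma 3 (Decrease of the quantile).** *There is $\varepsilon_0>0$, and for each state a vector $e$ with $|e|\le K$, such that $|\xi|\le\varepsilon_0$ implies*
$$q'\le q-c\,|(u,V)|^2+\mathbf 1\{s\le1\}\big(e\cdot\xi+K|\xi|^2\big).$$

**Proof:** Take $\varepsilon_0$ small enough that $cI\preceq M(\hat u,\hat V)\preceq KI$. In the coordinates $z$, the next sampling law is $\mathcal N(\hat u,M(\hat u,\hat V))$. Call its density $\gamma_\xi$ and put $G_\xi(y)=\int F(y-\varphi)\gamma_\xi$, so that $q'=f(m)+G_\xi^{-1}(\rho)$. Jensen's inequality gives
$$\log\frac{G_\xi(y_\rho)}\rho=\log\int\frac{\gamma_\xi}\gamma\,d\nu_\rho\ \ge\ \int\log\frac{\gamma_\xi}\gamma\,d\nu_\rho=:\Gamma(\xi).$$
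Since $G_\xi'\le\sup p$, it follows that
$$q-q'\ge\rho\,\Gamma(\xi)/\sup p\qquad\text{whenever }\Gamma(\xi)\ge0.\tag{3}$$

Write $M=M(u,V)$, and let $\theta_i$ be the eigenvalues of $V-\vartheta uu^\top$. Then
$$\begin{aligned}2\Gamma(0)&=|u|^2+\operatorname{tr}\big[(I-M^{-1})(I+V-uu^\top)\big]-\log\det M\\&=\vartheta|u|^2+(1-\vartheta)u^\top M^{-1}u+\sum_i\Big[\eta\theta_i-\log(1+\eta\theta_i)+\frac{\eta(1-\eta)\theta_i^2}{1+\eta\theta_i}\Big].\end{aligned}$$
By item 1 of Lemma 1, $\Gamma(0)\ge c|(u,V)|^2$ and $|\Gamma(\xi)-\Gamma(0)|\le K|\xi|$.

If $s>1$, Lemma 2 bounds $\Gamma(0)$ below by a positive constant. For small $\varepsilon_0$ we then have $\Gamma(\xi)\ge\Gamma(0)/2$, and Eq. 3 concludes.

If $s\le1$, Eq. 3 gives the claim at $\xi=0$. The map $(y,\xi)\mapsto G_\xi(y)$ has bounded derivatives up to order two: those in $y$ act on $F$, and those in $\xi$ act on a Gaussian density with parameters in a compact set. By Eq. 1 and (A2), $G_\xi^{-1}(\rho)$ is bounded and $G_\xi'\ge c$ there. By the implicit function theorem, $\xi\mapsto q'$ has bounded first and second derivatives. Take for $e$ its gradient at $0$. □

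### 3.3 Convergence and size of the mutations

Set
$$\beta=p(F^{-1}(\rho))/\rho,\qquad S=(\eta\beta H)^{-1},\qquad\kappa=1/\eta .$$

**Theorem 1.** *Assume (A1)–(A3). For every initial state, every $\eta\in(0,1]$ and both values of $\vartheta$, almost surely*
$$t\,C_t\to S\qquad\text{and}\qquad\sqrt t\,(m_t-x^*)\to0 .$$

**Remark 1 (Large mutations arise by themselves).** The ratio of the mutation size to the distance to the optimum tends to infinity in every direction. The pathwise counterpart of the step-size condition of [2] therefore fails.

**Remark 2 (Role of the noise).** Without noise, refitting a Gaussian to the selected points can stall far from the optimum, even with an infinite population [13]. Noise weakens selection enough to prevent this, although the transient may be long.

**Proof:** Assume $x^*=0$.

*Step 1: the state is bounded.* By Lemma 1 and Borel–Cantelli, $\xi_t\to0$ a.s. By (M), the error terms of Lemma 3 form a convergent series. Since $q_t\ge f(0)+F^{-1}(\rho)$, it follows that $q_t$ converges and
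$$\sum_t|(u_t,V_t)|^2<\infty.\tag{4}$$
Lemma 2 gives $s_t\to0$. Hence $C_t\to0$ and, by Eq. 1, $q_t-f(m_t)\to F^{-1}(\rho)$. Therefore $f(m_t)$ converges and $(m_t)$ is bounded.

*Step 2: the inverse covariance grows at most linearly.* Let $w_t(x)=F(q_t-f(x))/\rho$. Gaussian integration by parts gives $u_t=A_tg_t$ and $V_t=A_tB_tA_t$, where
$$g_t=\mathbb E_Z\nabla w_t(m_t+A_tZ),\qquad B_t=\mathbb E_Z\nabla^2w_t(m_t+A_tZ).$$
These derivatives of $w_t$ are continuous in $(q_t,x)$ and bounded by $K(1+|x|^2)$. With $\beta'=p'(F^{-1}(\rho))/\rho$, Step 1 yields
$$\begin{aligned}g_t&=-\beta\nabla f(m_t)+o(1),\\ B_t&=-\beta\nabla^2f(m_t)+\beta'\nabla f(m_t)\nabla f(m_t)^\top+o(1).\end{aligned}\tag{5}$$
In particular $D_t=\eta(B_t-\vartheta g_tg_t^\top)$ is bounded. Put $P_t=C_t^{-1}$ and
$$\Xi_t=\mathbf 1\{s_t\le1,\ |\xi_t|\le\varepsilon_0\}\,\big(M(\hat u_t,\hat V_t)^{-1}-M(u_t,V_t)^{-1}\big).$$
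When $s_t\le1$, the matrix $\Xi_t$ differs by at most $K|\xi_t|^2$ from a linear function of $\xi_t$ with bounded $\mathcal F_t$-measurable coefficients. Lemma 1 thus gives
$$|\mathbb E_t\Xi_t|+\mathbb E_t|\Xi_t|^2\le K/\lambda_t .$$
We have $M(u_t,V_t)=I+A_tD_tA_t$ and the identity $(C+CDC)^{-1}=C^{-1}-D(I+CD)^{-1}$. So for large $t$, Eq. 2 reads
$$P_{t+1}=P_t-D_t+o(1)+P_t^{1/2}\Xi_tP_t^{1/2}.\tag{6}$$
Taking traces,
$$\operatorname{tr}P_{t+1}=(1+\epsilon_t)\operatorname{tr}P_t+O(1),\qquad\epsilon_t=\operatorname{tr}(P_t\Xi_t)/\operatorname{tr}P_t .$$
By (M), $\sum\epsilon_t$ and $\sum\epsilon_t^2$ converge. Products of consecutive factors $1+\epsilon_t$ are therefore bounded, and $\operatorname{tr}P_t=O(t)$.

*Step 3: the limits.* We have $|u_t|^2\ge|g_t|^2/\operatorname{tr}P_t$, so Eq. 4 gives $\sum|g_t|^2/t<\infty$. By Eq. 5, $\liminf|\nabla f(m_t)|=0$. Since $f(m_t)$ converges, its limit is $f(0)$. Hence $m_t\to0$ and $D_t\to-\eta\beta H$.

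Because $P_t=O(t)$, fact (M) shows that $\sum t^{-1}P_t^{1/2}\Xi_tP_t^{1/2}$ converges. Summing Eq. 6 and using Kronecker's lemma gives $P_t/t\to\eta\beta H$, that is, $tC_t\to S$.

*Step 4: the recursion for the mean.* Write $g_t=g_t^0+\bar B_tm_t$, where
$$g_t^0=\mathbb E_Z\nabla w_t(A_tZ),\qquad\bar B_t=\int_0^1\mathbb E_Z\nabla^2w_t(rm_t+A_tZ)\,dr\ \to\ -\beta H .$$
Put $\Pi_t=I+C_t\bar B_t$, $b_t=t^2C_tg_t^0$ and $\omega_t=\sqrt t\,A_t(\hat u_t-u_t)$. Then $\Pi_t$ is $\mathcal F_t$-measurable and
$$m_{t+1}=\Pi_tm_t+\frac{b_t}{t^2}+\frac{\omega_t}{\sqrt t},\qquad\Pi_t=\Big(1-\frac\kappa t\Big)I+o(1/t).\tag{7}$$

To estimate $b_t$, use $\nabla w_t=-p(q_t-f)\nabla f/\rho$ and the global bounds
$$|p(q_t-f(x))-p(q_t-f(0))|\le K|x|^2,\qquad|\nabla f(x)-Hx|\le K|x|^2 .$$
The linear term has mean zero, so $g_t^0=O(1/t)$. If $f$ is symmetric, $\nabla w_t$ is odd and $g_t^0=0$. If $f$ is skewed, a second-order expansion of $\nabla f$ and dominated convergence give $tg_t^0\to-\tau/(2\eta)$. Thus
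$$b_t=O(1);\qquad b_t=0\ \text{ if $f$ is symmetric};\qquad b_t\to b:=-\frac{S\tau}{2\eta}\ne0\ \text{ if $f$ is skewed}.\tag{8}$$

The $\mathcal F_t$-measurable conditions $s_t\le1$ and $S/2\preceq tC_t\preceq2S$ hold for all large $t$. Whenever they fail, redefine $\omega_t$ as an auxiliary independent $\mathcal N(0,I/\lambda_t)$ vector, included in $\mathcal F_{t+1}$. Eq. 7 still holds for large $t$, and Lemma 1 now gives, for every $t$,
$$|\mathbb E_t\omega_t|\le K/\lambda_t,\qquad\mathbb E_t|\omega_t|^4\le K/\lambda_t^2,\qquad\operatorname{Cov}(\omega_t\mid\mathcal F_t)\succeq cI/\lambda_t.\tag{9}$$

*Step 5: comparison with a linear recursion.* Define
$$\bar m_t=t^{-\kappa}\sum_{j<t}(j+1)^\kappa j^{-1/2}\omega_j ,$$
so that $\bar m_{t+1}=(\frac t{t+1})^\kappa\bar m_t+\omega_t/\sqrt t$. Fix $0<\kappa'<\kappa$. By Eq. 7, for large $t$,
$$|m_{t+1}-\bar m_{t+1}|\le\Big(\frac t{t+1}\Big)^{\kappa'}|m_t-\bar m_t|+\frac{|\bar m_t|}t+\frac{|b_t|}{t^2}.$$
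Hence there is an a.s. finite $\Lambda$ such that, for all $t$,
$$|m_t|\le|\bar m_t|+\Lambda\,t^{-\kappa'}\Big(1+\sum_{j<t}j^{\kappa'-1}\big(|\bar m_j|+|b_j|/j\big)\Big).\tag{10}$$
By (M), $\sum\omega_j$ converges, so Kronecker's lemma gives $\bar m_t=o(t^{-1/2})$. Eq. 10 with $\kappa'=3/4$ gives $m_t=o(t^{-1/2})$. □

### 3.4 Exact convergence rates

We now state the main result.

**Theorem 2.** *Assume (A1)–(A3), with any initial state, any $\eta\in(0,1]$ and either value of $\vartheta$. Let $k=1/\eta$ if $f$ is symmetric, and $k=1$ otherwise.*

**(a)** *If $\lambda_t=\Theta(t^a)$ with $a>1$, then almost surely*
$$\operatorname{slope}(SR)\le-\frac{\min(a,2k)}{a+1},$$
*with equality if $f$ is symmetric or skewed.*

**(b)** *If $f$ is symmetric or skewed, then for every population schedule satisfying (A3), almost surely*
$$\operatorname{slope}(SR)\ge-\frac{2k}{2k+1}.$$

**(c)** *If $\eta<1$ and $\lambda_t=\Theta(t^2)$, then $n^{2/3}SR_n$ is bounded in probability.*

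**Remark 3 (Choice of the parameters).** The choice $a=2$ gives a slope of at most $-2/3$ on every function satisfying (A1), with no knowledge of the function or the noise. On symmetric functions, $a=2/\eta$ gives $-2/(2+\eta)$, which approaches $-1$ for small $\eta$. With $\eta=1$, no schedule satisfying (A3) passes $-2/3$, even on the sphere.

**Remark 4 (Scope of the result).** The theorem concerns almost every run on each fixed function. It attains the minimax exponent, but it is not a bound on the expected regret uniform over the class.

The lower bounds require that sampling errors cannot cancel systematically. The next lemma provides this, in the spirit of non-convergence arguments for stochastic approximation [19].

**Lemma 4.** *Let $(\omega_j)$ satisfy Eq. 9. There are $c>0$ and $T_0$ such that, for all $T'>T\ge T_0$, all deterministic $h_j>0$ and all $\mathcal F_j$-measurable unit vectors $v_j$,*
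$$\mathbb P\Big(\sum_{T\le j<T'}h_j\,v_j\cdot\omega_j\ge c\sigma\ \Big|\ \mathcal F_T\Big)\ge c,\qquad\text{where }\sigma^2=\sum_{T\le j<T'}\frac{h_j^2}{\lambda_j}.$$

**Proof:** Let $U$ be the martingale part of the sum. By Eq. 9, $\mathbb E_TU^2\ge c\sigma^2$. The Burkholder and Minkowski inequalities give $\mathbb E_TU^4\le K\sigma^4$. By Hölder's inequality,
$$2\,\mathbb E_TU^+=\mathbb E_T|U|\ge(\mathbb E_TU^2)^{3/2}(\mathbb E_TU^4)^{-1/2}\ge c\sigma .$$
The Paley–Zygmund inequality for $U^+$ gives the claim for $U$. The predictable part of the sum is at most
$$K\sum_{T\le j<T'} h_j/\lambda_j\le K\sigma\Big(\sum_{j\ge T}1/\lambda_j\Big)^{1/2}$$
in absolute value. By (A3), this is an arbitrarily small multiple of $\sigma$ when $T_0$ is large. □

**Proof of Theorem 2:** We keep $x^*=0$, so that $\frac\ell2|m_t|^2\le f(m_t)-f(0)\le\frac L2|m_t|^2$.

*Upper bound in (a).* Fix $0<h<\min(a/2,k)$. By Eq. 9 and (M), $\sum j^{h-1/2}\omega_j$ converges, because both $2h-1-a$ and $h-\frac12-a$ are below $-1$. Since $h<\kappa$, Kronecker's lemma gives $\bar m_t=o(t^{-h})$. By Eq. 8, $|b_j|/j=O(j^{-h})$.

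Eq. 10 with $h<\kappa'<\kappa$ now gives $m_t=O(t^{-h})$. During generation $t$ we have $n=\Theta(t^{a+1})$, so the slope is at most $-2h/(a+1)$. Let $h$ increase to $\min(a/2,k)$.

*Proof of (c).* Here $\kappa>1$ and $a=2$, so Eq. 9 gives
$$\mathbb E|\bar m_t|\le Kt^{-\kappa}\Big[\Big(\sum_{j<t}j^{2\kappa-3}\Big)^{1/2}+\sum_{j<t}j^{\kappa-5/2}\Big]\le K/t .$$
Eq. 10 with $1<\kappa'<\kappa$ shows that $t|m_t|$ is bounded in probability, and $n=\Theta(t^3)$.

For the lower bounds, let $f$ be symmetric or skewed. Fix $\kappa'>\kappa$ and put $h_j=(j+1)^{\kappa'}j^{-1/2}$. Let $v_j$ be the direction of $\Pi_jm_j$, or a fixed unit vector if $\Pi_jm_j=0$. For large $j$ we have $|\Pi_jm_j|\ge(\frac j{j+1})^{\kappa'}|m_j|$. Take the inner product of Eq. 7 with $v_j$, multiply by $(j+1)^{\kappa'}$ and sum. Almost surely, for all large $T$ and all $T'>T$,
$$T'^{\,\kappa'}|m_{T'}|\ge\sum_{T\le j<T'}h_j\,v_j\cdot\omega_j-\sum_{T\le j<T'}(j+1)^{\kappa'}\frac{|b_j|}{j^2}.\tag{11}$$

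*Claim 1. Suppose that $\mathcal T=\{t:n_t\le t^{2k+1-\delta}\}$ is infinite for some $\delta>0$. Then a.s. $|m_t|^2\ge c\,t/n_t$ for infinitely many $t\in\mathcal T$.*

Take $T'=t\in\mathcal T$ and $T=\lfloor t/2\rfloor$. Cauchy–Schwarz gives $\sum_{T\le j<t}1/\lambda_j\ge t^2/(4n_t)$, so $\sigma^2\ge c\,t^{2\kappa'+1}/n_t$ in Lemma 4. By (L) and Eq. 11, for infinitely many $t\in\mathcal T$,
$$|m_t|\ge c\sqrt{t/n_t}-K\sup_j|b_j|/t .$$
The last term vanishes if $f$ is symmetric. If $f$ is skewed, then $k=1$ and $t/n_t\ge t^{\delta-2}$ on $\mathcal T$, so that term is negligible. This proves Claim 1.

*Claim 2. For each $k'>k$, a.s. $\limsup_t t^{k'}|m_t|>0$.*

Let $f$ be symmetric and take $\kappa'=k'$. Let $\mathcal E_T$ be the event that
$$\sum_{T\le j<T'}h_jv_j\cdot\omega_j\ge c\,h_T/\sqrt{\lambda_T}\quad\text{for infinitely many }T'.$$
Lemma 4 and the reverse Fatou lemma give $\mathbb P(\mathcal E_T\mid\mathcal F_T)\ge c$ for $T\ge T_0$. By (L), $\mathcal E_T$ occurs for arbitrarily large $T$. Eq. 11 with $b_j=0$ concludes.

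Let $f$ be skewed. On the event $\{tm_t\to0\}$, summing Eq. 7 over $T\le j<2T$ and using Eq. 8 gives
$$T\sum_{T\le j<2T}\omega_j/\sqrt j\ \to\ -b/2 .$$
By Lemma 4 with the constant direction $b/|b|$, and by (L), the inner product of the left side with $b$ is a.s. positive for infinitely many $T$. So this event has probability zero, which proves Claim 2.

*Equality in (a).* We have $n_t=\Theta(t^{a+1})$. If $a<2k$, Claim 1 bounds the slope below by $-a/(a+1)$. If $a\ge2k$, Claim 2 with $k'\downarrow k$ bounds it below by $-2k/(a+1)$.

*Proof of (b).* Suppose that $\mathcal T$ is infinite for some $\delta>0$. On $\mathcal T$ we have $t/n_t\ge n_t^{-2k/(2k+1)}$, and Claim 1 concludes. Otherwise $\liminf\log n_t/\log t\ge2k+1$, and Claim 2 with $k'\downarrow k$ concludes. □

## 4 Limits of the fast regime

In this section the noise is standard Gaussian. We take $x^*=0$ and write $\mathbb P_v$ for the law of a run on the translate $f_v=f(\cdot-v)$.

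### 4.1 Slow convergence: local sampling

The bound of [2] concerns expected regret, and an almost sure version was left there as further work. The next statement shows that our gain does not come from the change of criterion. Its proof is a standard change of measure; see [18, 21] for related bounds in expectation.

**Proposition 1.** *For any black-box algorithm and Lebesgue-almost every $v$, $\mathbb P_v$-almost surely*
$$\operatorname{slope}(SR)\ge-\max\big(1/2,\ \operatorname{slope}(CR)\big).$$
*In particular, $\operatorname{slope}(SR)\ge-1/2$ a.s. on the event that sampling is local, meaning*
$$\sum_{i\le n}|x_i-\tilde x_{i-1}|^2=O\Big(1+\sum_{i\le n}|\tilde x_{i-1}-v|^2\Big).$$

**Proof:** Fix rationals $\zeta\ge1/2$ and $\varepsilon>0$. Put $\delta=n^{-\zeta/2}$ and
$$\mathcal E_n(v)=\Big\{|\tilde x_n-v|\le\delta n^{-\varepsilon},\ \ \sum_{i\le n}|x_i-v|^2\le n^\zeta\Big\}.$$
For $|v'-v|\le\delta$ we have $|f_v(x)-f_{v'}(x)|\le L\delta(|x-v|+\delta)$. So on $\mathcal E_n(v)$,
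$$D:=\sum_{i\le n}(f_v-f_{v'})^2(x_i)\le4L^2 .$$
The likelihood ratio $\mathcal L=d\mathbb P_v/d\mathbb P_{v'}$ of the first $n$ evaluations satisfies $\mathbb E_{v'}[\mathcal L^2e^{-D}]=1$. By Cauchy–Schwarz,
$$\mathbb P_v(\mathcal E_n(v))^2\le e^{4L^2}\,\mathbb P_{v'}\big(|\tilde x_n-v|\le\delta n^{-\varepsilon}\big).$$
Average over $v'$ in the ball of radius $\delta$ around $v$, then integrate over $v$ in a fixed ball. Fubini's theorem gives $\int\mathbb P_v(\mathcal E_n(v))^2dv\le Kn^{-\varepsilon d}$.

By Fatou's lemma, for almost every $v$, the probability that $\mathcal E_n(v)$ holds for all large $n$ is zero. A run violating the first claim has this property for some $\zeta,\varepsilon$.

Finally, a local run with $\operatorname{slope}(SR)<-1/2$ has $CR_n=O(\sqrt n)$, so it violates the first claim. □

**Remark 5 (A surrogate model would not improve the slope).** Let $\lambda_t=\Theta(t^a)$ with $1<a\le2k$. By Theorem 1, generation $t$ adds $O(\lambda_t/t)$ to the Cumulative Regret a.s., so $\operatorname{slope}(CR)\le a/(a+1)$. Hence, for almost every $v$, no recommendation computed from the same points and their noisy values has a better slope than $m_t$.

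### 4.2 Premature convergence: small populations

Small populations lose diversity through sampling alone [22]. For the Cross-Entropy method, this makes the threshold $a=1$ sharp.

**Proposition 2.** *Run Algorithm 1 with $\vartheta=1$ and $\lambda_t=o(t)$, from a fixed initial state. Then $m_t$ converges a.s. For all but countably many $v$, its limit is $\mathbb P_v$-a.s. different from the optimum $v$.*

**Proof:** The function $F(y_r-\varphi)$ is log-concave. By the Brascamp–Lieb inequality [6], a probability density that is a log-concave multiple of $\gamma$ has covariance at most $I$. Given $R$, the empirical covariance of the selected $z_i$ has mean $(1-1/\mu_t)\operatorname{Cov}(\nu_R)$. Therefore
$$\mathbb E_tC_{t+1}\preceq(1-\eta/\mu_t)\,C_t .$$
Since $\mu_t=o(t)$, the sequence $\mathbb E\operatorname{tr}C_t$ decays faster than any power of $t$. Also $\mathbb E|m_{t+1}-m_t|\le\lambda_t(\mathbb E\operatorname{tr}C_t)^{1/2}$, which is summable. So $m_t$ has an a.s. limit $m_\infty$.

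Subtracting $f_v(m_t)$ from all observations of generation $t$ does not change the run. Let $\mathbb Q_v$ be the law of the search points and these recentred observations. The function $f_v-f_0$ is $L|v|$-Lipschitz, so the chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb Q_v\,\|\,\mathbb Q_0)\le\tfrac12L^2|v|^2\sum_t\lambda_t\,\mathbb E_v\operatorname{tr}C_t<\infty .$$
Hence $\mathbb Q_v\ll\mathbb Q_0$. If $\mathbb Q_v(m_\infty=v)>0$, then $v$ is an atom of the law of $m_\infty$ under $\mathbb Q_0$. There are at most countably many such atoms. □

## 5 Conclusions

The slope $-1/2$ of [2] is a limit of local sampling, and it holds almost surely as well as in expectation. Standard selection and covariance adaptation leave the local regime by themselves when the population grows superlinearly. With quadratic growth they reach the exponent $2/3$ of finite-difference methods, using only ranks and one evaluation per individual.

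These algorithms have their own limit, which we determined exactly. On symmetric functions it is set by the covariance learning rate and equals $-2/(2+\eta)$. On skewed functions the bias of Gaussian mutations holds it at $-2/3$. For this family, slopes near $-1$ measured on the sphere therefore do not carry over to generic smooth functions.

**Further work.** We have not treated schedules between $o(t)$ and (A3), such as $\lambda_t=\Theta(t)$, nor populations chosen adaptively. Bounds in expectation would require control of the transient. Unequal recombination weights and step-size rules, in particular those of [16], would need a substitute for Lemma 3.
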